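# A Short Convergence Proof for a Primal-dual Interior Point Method with a Working Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a short and self-contained proof is given of the convergence theorem for the primal-dual interior point method of Li, Lv and Jian. If the iterates are bounded, the active constraint gradients are linearly independent, and the Hessian estimates satisfy uniform bounds, then every accumulation point is a KKT point. If the functions are twice continuously differentiable and one accumulation point satisfies second order sufficiency and strict complementarity, then the whole sequence converges. The rate is superlinear if, in addition, a projected Dennis–Moré condition holds and the active multipliers lie in the interval to which the algorithm truncates their estimates. The last condition appears in the original unit step theorem but is missing from the statement of the rate theorem, and an example shows that it cannot be dropped. The proof needs no active set identification theorem, and one growth estimate yields both convergence of the iterates and acceptance of the unit step.

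**AMS subject classifications:** 65K05, 90C30, 90C31

**Key words:** general constrained optimization, primal-dual method, working set, quadratic growth, superlinear convergence.

## 1. Introduction

This paper concerns the nonlinear program

$$
\text{(P)}\qquad \min f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\ i\in I=\{1,\dots,m\},\qquad f_i(x)=0,\ i\in L=\{m+1,\dots,m+l\},
$$

with continuously differentiable functions $f_i:R^n\to R$.

QP-free methods obtain their search directions for (P) from systems of linear equations (SLEs). Panier, Tits and Herskovits [12] gave such a method for inequality constraints. Bakhtiari and Tits [1] developed it into a primal-dual interior point method with monotone descent, and Tits et al. [15] treated equality constraints by an exact penalty. Both later methods allow indefinite Hessian estimates.

The SLEs become smaller when they are restricted to an estimate of the active set. Estimates related to the identification technique of Facchinei, Fischer and Kanzow [5] were used by Wang, Chen and He [16] and by Jian, Quan and Cheng [8]. Recently, Tang et al. [14] have studied a QP-free method on Riemannian manifolds.

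Li, Lv and Jian [9] combined a working set with a penalty on the equality constraints. Their main result is that the method converges globally and superlinearly [9, Theorems 3.1 and 4.3]. We know of no proof of this result other than theirs. That proof invokes two identification theorems of [5], refers to [8] for uniform invertibility and strong convergence, and refers to [6] for the rate. It obtains the unit step by expanding the merit function and all active constraints about the current iterate.

We prove the same result for the same algorithm, using only Taylor's formula, compactness and linear algebra. The simplifications are the following.

- The working set can persistently miss an active constraint only at a KKT point where strict complementarity fails. This observation replaces the identification theorems, and it lets one argument give both global convergence and the limits of the directions and multipliers.
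- The full direction is shown to be superlinear *before* the arc search is examined. The merit function can then be expanded about the solution, and the Hessian estimate does not enter the unit step argument.
- Quadratic growth of the merit function is proved once and used twice, for strong convergence and for the unit step.

One hypothesis needs comment. Theorem 4.3 of [9] lists only assumptions (A1)–(A5), recalled below. It is deduced there from Theorem 4.2 of [9], which also requires $z_{\min}\le\lambda_i^*\le z_{\max}$ for the active inequalities. We keep this requirement, because the statement is false without it.

Several ingredients are known. Lemma 2.1, the backtracking argument in Theorem 3.1 and the estimate of the correction in Theorem 4.2 follow [9]. Nonsingularity arguments like Lemma 3.1 go back to [1, 12, 15], and the search along a corrected arc to [10]. Lemma 4.1 is a quantitative form of the classical exact penalty property [7], and the capture argument in Theorem 4.1 is that of Moré and Sorensen [11]. Lemma 4.2 adapts the criterion of Boggs, Tolle and Wang [2], for which Stoer and Tapia [13] gave a short derivation. Deducing the unit step from a superlinear direction is the idea of Facchinei [4] for differentiable merit functions; compare also [3]. Everything that we use is proved below.

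Section 2 recalls the algorithm and its descent property. Section 3 treats global convergence, and Section 4 strong and superlinear convergence. Section 5 contains the example, and Section 6 concludes.

## 2. The algorithm

We write $g_i=\nabla f_i$, $f_J=(f_i,\ i\in J)$, and

$$
I(x)=\{i\in I:f_i(x)=0\},\qquad \bar X=\{x:f_I(x)\le0\},\qquad \bar X_o=\{x:f_I(x)<0\}.
$$

The norm $\|\cdot\|$ is Euclidean, and a maximum over the empty set is zero. The Lagrangian and the merit function are

$$
\mathcal L(x,\lambda,\gamma)=f_0(x)+\lambda^Tf_I(x)+\gamma^Tf_L(x),\qquad \Psi(x,r)=f_0(x)+r\|f_L(x)\|_1 .
$$

The KKT triples of (P) are the zeros of

$$
\Phi(x,\lambda,\gamma)=\big(\nabla_x\mathcal L(x,\lambda,\gamma),\ \min\{-f_I(x),\lambda\},\ f_L(x)\big).
$$

All assumptions are numbered as in [9].

**(A1)** The vectors $g_i(x)$, $i\in L$, are linearly independent at every $x\in\bar X_o$.

Iteration $k$ solves SLEs in $(d,\lambda_{I_k},\gamma)$ of the form

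$$
H_kd+\sum_{i\in I_k}\lambda_ig_i(x^k)+\sum_{i\in L}\gamma_ig_i(x^k)=q, \tag{2.1a}
$$

$$
z_i^kg_i(x^k)^Td+\lambda_if_i(x^k)=\mu_i,\qquad i\in I_k, \tag{2.1b}
$$

$$
g_i(x^k)^Td=\varsigma_i,\qquad i\in L. \tag{2.1c}
$$

Their coefficient matrix is denoted by $M_k$ and their solution by $\mathrm{SLE}_k(q,\mu,\varsigma)$. We always put $\lambda_i=0$ for $i\in I\setminus I_k$. We also define

$$
W_k=H_k-\sum_{i\in I_k,\ f_i(x^k)<0}\frac{z_i^k}{f_i(x^k)}\,g_i(x^k)g_i(x^k)^T .
$$

The restriction $f_i(x^k)<0$ matters only for $k=0$, since all later iterates lie in $\bar X_o$.

**Algorithm 2.1** (Li, Lv and Jian [9]).

*Parameters:* $\alpha\in(0,\frac12)$; $\sigma,\beta,\theta,\zeta\in(0,1)$; $\tau\in(2,3)$; $\nu>2$; $\rho,\bar M,p>0$; $0<z_{\min}<z_{\max}$.

*Data:* a penalty value $r_{-1}>0$; $z^0\in(z_{\min},z_{\max}]^m$; a symmetric positive definite $H_0$; and $x^0\in\bar X$ such that $g_i(x^0)$, $i\in I(x^0)\cup L$, are linearly independent. Put $\bar\lambda^{-1}=z^0$, $\bar\gamma^{-1}=(1,\dots,1)^T$ and $k=0$.

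**Step 1.** Let $\Phi_k=\Phi(x^k,\bar\lambda^{k-1},\bar\gamma^{k-1})$ and

$$
I_k=\{i\in I:\ f_i(x^k)+\|\Phi_k\|^\zeta\ge0\}. \tag{2.2}
$$

If $k\ge1$, choose a symmetric Hessian estimate $H_k$ for which $W_k$ is positive definite.

**Step 2.** Let $(\bar d^k,\bar\lambda^k,\bar\gamma^k)=\mathrm{SLE}_k(-g_0(x^k),0,-f_L(x^k))$. If $\bar d^k=0$ and $\bar\lambda^k\ge0$, stop: $x^k$ is a KKT point. Otherwise define, for $i\in I_k$,

$$
\phi_i^k=\min\{0,\ -(\max\{-\bar\lambda_i^k,0\})^p-\bar Mf_i(x^k)\}, \tag{2.3a}
$$

$$
\psi_k=g_0(x^k)^T\bar d^k-\sum_{j\in I_k}\frac{\bar\lambda_j^k\phi_j^k}{z_j^k}-(\bar\gamma^k)^Tf_L(x^k)-\|f_L(x^k)\|_1, \tag{2.3b}
$$

$$
b_k=\sum_{j\in I_k}\frac{\bar\lambda_j^k}{z_j^k}\Big((\|\bar d^k\|^\nu+|\psi_k|^\nu)z_j^k+\phi_j^k\Big),\qquad
\beta_k=\begin{cases}1,&b_k\le0,\\ \min\{(1-\theta)|\psi_k|/b_k,\,1\},&b_k>0,\end{cases} \tag{2.3c}
$$

$$
\mu_i^k=(1-\beta_k)\phi_i^k-\beta_k(\|\bar d^k\|^\nu+|\psi_k|^\nu)z_i^k, \tag{2.3d}
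$$

and let $(d^k,\lambda^k,\gamma^k)=\mathrm{SLE}_k(-g_0(x^k),\mu^k,-f_L(x^k))$.

**Step 3.** Let $\eta_k=\max_{i\in L}\max\{1+|2\bar\gamma_i^k-\gamma_i^k|,\,|\gamma_i^k|\}$. Put $r_k=r_{k-1}$ if $r_{k-1}\ge\eta_k+\rho$, and $r_k=\max\{r_{k-1},\eta_k\}+\rho$ otherwise.

**Step 4.** Let $\Gamma_k=g_0(x^k)^Td^k-r_k\|f_L(x^k)\|_1$. The acceptance test for a point $x^+$ and a step size $t$ is

$$
\Psi(x^+,r_k)\le\Psi(x^k,r_k)+\alpha t\Gamma_k,\qquad f_I(x^+)<0. \tag{2.4}
$$

If it holds for $x^+=x^k+d^k$ and $t=1$, put $t_k=1$, $\tilde d^k=0$, and go to Step 7.

**Step 5.** Let $\omega_i^k=(z_i^k)^2\beta_k|\psi_k|^\nu/\lambda_i^k$ if $\lambda_i^k\ne0$, and $\omega_i^k=0$ otherwise. Define

$$
\varepsilon_k=\max_{i\in I_k,\ \lambda_i^k\ne0}|1-z_i^k/\lambda_i^k|,\qquad \delta_k=\max\{\|d^k\|^\tau,\ \varepsilon_k^\sigma\|d^k\|^2\}, \tag{2.5a}
$$

$$
\tilde\mu_i^k=-\delta_k-z_i^kf_i(x^k+d^k)-\omega_i^k\ \ (i\in I_k),\qquad
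\tilde\varsigma_i^k=-\|d^k\|^\tau-f_i(x^k+d^k)\ \ (i\in L). \tag{2.5b}
$$

Let $(\tilde d^k,\tilde\lambda^k,\tilde\gamma^k)=\mathrm{SLE}_k(0,\tilde\mu^k,\tilde\varsigma^k)$, and reset $\tilde d^k$ to zero if $\|\tilde d^k\|>\|d^k\|$.

**Step 6.** Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that (2.4) holds for $x^+=x^k+td^k+t^2\tilde d^k$.

**Step 7.** Put $x^{k+1}=x^k+t_kd^k+t_k^2\tilde d^k$ and

$$
z_i^{k+1}=\min\{\max\{\|d^k\|^2+z_{\min},\lambda_i^k\},z_{\max}\},\qquad i\in I. \tag{2.6}
$$

Increase $k$ by one and return to Step 1.

Note that $z_i^k\in[z_{\min},z_{\max}]$, $\|\tilde d^k\|\le\|d^k\|$ and $r_k\ge\eta_k+\rho$ at every iteration.

**Lemma 2.1.** *Suppose that* (A1) *holds. Then $M_k$ is nonsingular,*

$$
-\psi_k=(\bar d^k)^TW_k\bar d^k+\sum_{i\in I_k}\frac{\bar\lambda_i^k\phi_i^k}{z_i^k}+\|f_L(x^k)\|_1 \tag{2.7}
$$

*with every term on the right nonnegative, and $\Gamma_k\le\theta\psi_k$.*

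*Proof.* We omit the index $k$ and the argument $x^k$. Consider (2.1) with $\mu=0$. Then (2.1b) gives $\lambda_i=-z_ig_i^Td/f_i$ if $f_i<0$, and $g_i^Td=0$ if $f_i=0$. Multiplying (2.1a) by $d^T$ therefore yields

$$
d^TWd=q^Td-\gamma^T\varsigma .
$$

For a zero right-hand side this forces $d=0$, and hence $\lambda_i=0$ whenever $f_i<0$. The other multipliers vanish by (A1) or by the choice of $x^0$. So $M$ is nonsingular. For $(q,\varsigma)=(-g_0,-f_L)$ the same identity and (2.3b) give (2.7). Since $\phi_i\le0$, and $\phi_i=0$ when $\bar\lambda_i\ge0$, we have $\bar\lambda_i\phi_i\ge0$.

Dividing the rows (2.1b) by $z_i$ makes the system symmetric. Pairing each of the two solutions in Step 2 with the right-hand side of the other gives

$$
g_0^Td=g_0^T\bar d-\sum_{i\in I_k}\frac{\bar\lambda_i\mu_i}{z_i}+(\bar\gamma-\gamma)^Tf_L
=\psi_k+\beta_kb_k+\|f_L\|_1+(2\bar\gamma-\gamma)^Tf_L .
$$

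As $\beta_kb_k\le-(1-\theta)\psi_k$, the last expression is at most $\theta\psi_k+\eta_k\|f_L\|_1$. Hence $\Gamma_k\le\theta\psi_k$. □

## 3. Global convergence

From now on, the algorithm is assumed to generate an infinite sequence.

**(A2)** (i) The sequence $\{x^k\}$ is bounded.
(ii) At every accumulation point $\hat x$, the vectors $g_i(\hat x)$, $i\in I(\hat x)\cup L$, are linearly independent.
(iii) There are $a,b>0$ such that $\|H_k\|\le b$ and $u^TW_ku\ge a\|u\|^2$ for all $k$ and all $u\in R^n$.

By (ii), an accumulation point has at most one KKT multiplier.

**Lemma 3.1.** *Suppose that* (A1) *and* (A2) *hold. Then*

(i) *$M_k^{-1}$ and all quantities computed in Step 2 are bounded;*

(ii) *$r_k$ equals a constant $r$ for large $k$, the sequence $\Psi(x^k,r)$ converges, and $t_k\psi_k\to0$.*

*Proof.* (i) Suppose that $M_k^{-1}$ is unbounded. Along a subsequence there are unit vectors $(u^k,v^k)$ with $M_k(u^k,v^k)\to0$. We may assume that $I_k=J$ is fixed and that $x^k,H_k,z^k,u^k,v^k$ converge to $\hat x,\hat H,\hat z,u,v$. Put $J_0=(J\cap I(\hat x))\cup L$ and $J_1=J\setminus I(\hat x)$. With all functions evaluated at $\hat x$,

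$$
\hat Hu+\sum_{i\in J\cup L}v_ig_i=0,\qquad g_i^Tu=0\ \ (i\in J_0),\qquad v_i=-\hat z_i\,g_i^Tu/f_i\ \ (i\in J_1).
$$

Let $w^k$ be the orthogonal projection of $u$ onto $\{g_i(x^k):i\in J_0\}^\perp$. By (A2)(ii), $w^k\to u$. The terms of $W_k$ whose denominators tend to zero annihilate $w^k$, so

$$
a\|u\|^2\le\lim\,(w^k)^TW_kw^k=u^T\hat Hu+\sum_{i\in J_1}v_ig_i^Tu=0 .
$$

Thus $u=0$ and $v_{J_1}=0$, and then $v_{J_0}=0$ by (A2)(ii). This contradicts $\|(u,v)\|=1$. The quantities of Step 2 are now bounded, one after another, by their definitions.

(ii) Each change increases $r_k$ by at least $\rho$, and a change occurs only while $r_{k-1}<\sup_j\eta_j+\rho<\infty$. So $r_k=r$ eventually. From then on,

$$
\Psi(x^{k+1},r)\le\Psi(x^k,r)+\alpha\theta t_k\psi_k,\qquad \psi_k\le0,
$$

and $\Psi(x^k,r)$ is bounded below by (A2)(i). The assertions follow. □

The next theorem contains Theorem 3.1 of [9], together with the limits needed in Section 4.

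**Theorem 3.1.** *Suppose that* (A1) *and* (A2) *hold, and let $x^k\to\hat x$ along an infinite index set $K$. Then $\hat x$ is a KKT point of* (P). *If its multiplier $(\hat\lambda,\hat\gamma)$ satisfies $\hat\lambda_i>0$ for all $i\in I(\hat x)$, then $(\bar d^k,\bar\lambda^k,\bar\gamma^k)$ and $(d^k,\lambda^k,\gamma^k)$ both tend to $(0,\hat\lambda,\hat\gamma)$ along $K$.*

*Proof.* Every infinite subset of $K$ has an infinite subset on which $I_k$ is constant and $\psi_k$, $(\bar\lambda^k,\bar\gamma^k)$, $(\bar\lambda^{k-1},\bar\gamma^{k-1})$ converge. Since the multiplier is unique, it suffices to prove the assertions on such a subset.

**Step A.** Suppose that some $i\in I(\hat x)$ is not in $I_k$. By (2.2),

$$
\|\Phi_k\|^\zeta<-f_i(x^k)\to0 .
$$

So the limit of $(x^k,\bar\lambda^{k-1},\bar\gamma^{k-1})$ is a KKT triple. For large $k$ we also have

$$
\min\{-f_i(x^k),\bar\lambda_i^{k-1}\}\le\|\Phi_k\|\le\|\Phi_k\|^\zeta<-f_i(x^k).
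$$

Hence $\bar\lambda_i^{k-1}<-f_i(x^k)$, and $\hat\lambda_i=0$. Thus $\hat x$ is a KKT point at which strict complementarity fails, and there is nothing more to prove. In the remaining steps, $I(\hat x)\subseteq I_k$.

**Step B.** We show that $\psi_k\to0$. Otherwise $\psi_k$ has a negative limit. Then $\beta_k$ is bounded away from zero by (2.3c), and $t_k\to0$ by Lemma 3.1(ii). For large $k$, Step 6 has therefore rejected $t=t_k/\beta$, and this $t$ tends to zero. At the rejected point $x^+$, continuity of the gradients and boundedness of $d^k,\tilde d^k$ give

$$
f_i(x^+)=f_i(x^k)+t\,g_i(x^k)^Td^k+o(t),\qquad i\in\{0\}\cup I\cup L. \tag{3.1}
$$

For $i\in L$ the right side is $(1-t)f_i(x^k)+o(t)$. Consequently

$$
\Psi(x^+,r)-\Psi(x^k,r)-\alpha t\Gamma_k=(1-\alpha)t\Gamma_k+o(t)\le t\big((1-\alpha)\theta\psi_k+o(1)\big)<0 .
$$

For $i\in I(\hat x)$, (2.1b) and (2.3d) give

$$
g_i(x^k)^Td^k=\frac{\mu_i^k-\lambda_i^kf_i(x^k)}{z_i^k}\le-\beta_k|\psi_k|^\nu+o(1),
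$$

so $f_i(x^+)<0$ by (3.1). For the other $i\in I$, $f_i(x^+)<0$ by continuity. Thus (2.4) holds for large $k$, which contradicts the rejection.

**Step C.** By (2.7) and (A2)(iii), we now have $\bar d^k\to0$, $f_L(\hat x)=0$ and $\bar\lambda_i^k\phi_i^k\to0$. Let $(\hat\lambda,\hat\gamma)$ be the limit of $(\bar\lambda^k,\bar\gamma^k)$. Passing to the limit in the first SLE gives

$$
\nabla_x\mathcal L(\hat x,\hat\lambda,\hat\gamma)=0,\qquad \hat\lambda_if_i(\hat x)=0\quad(i\in I).
$$

If $\hat\lambda_i<0$, then $f_i(\hat x)=0$, and (2.3a) gives $\bar\lambda_i^k\phi_i^k\to|\hat\lambda_i|^{p+1}>0$, which is impossible. So $(\hat x,\hat\lambda,\hat\gamma)$ is a KKT triple.

Since $\hat\lambda\ge0$, we have $\phi^k\to0$ and hence $\mu^k\to0$. The two solutions in Step 2 differ by $\mathrm{SLE}_k(0,\mu^k,0)$, so they have the same limit. □

**Remark 3.1.** The same computations show that the arc search always terminates under (A1). If $\psi_k=0$, then (2.7) and the sign argument of Step C give $\bar d^k=0$ and $\bar\lambda^k\ge0$, so the algorithm has stopped. If $\psi_k<0$, then $\beta_k>0$. Since $I(x^k)\subseteq I_k$, the estimates of Step B, with $k$ fixed and $\hat x=x^k$, give (2.4) for all small $t>0$.

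## 4. Strong and superlinear convergence

Two further assumptions are used in this section.

**(A3)** All $f_i$, $i\in\{0\}\cup I\cup L$, are twice continuously differentiable.

**(A4)** Some accumulation point $x^*$, with KKT multiplier $(\lambda^*,\gamma^*)$, has the following properties: $\lambda_i^*>0$ for all $i\in I(x^*)$, and $Q=\nabla^2_{xx}\mathcal L(x^*,\lambda^*,\gamma^*)$ is positive definite on $\{u:g_i(x^*)^Tu=0,\ i\in I(x^*)\cup L\}$.

Let $S=I(x^*)\cup L$, $F=f_S$ and $y^*=(\lambda^*_{I(x^*)},\gamma^*)$. Let $N(x)$ be the matrix with columns $g_i(x)$, $i\in S$, and put $N_*=N(x^*)$. Define

$$
\ell(x)=f_0(x)+(y^*)^TF(x),\qquad D(x)=r\|f_L(x)\|_1-(y^*)^TF(x),\qquad V(x)=\Psi(x,r)-f_0(x^*).
$$

By Theorem 3.1, $\gamma^k\to\gamma^*$ along a subsequence, so Step 3 gives $r\ge|\gamma_i^*|+\rho$. Together with strict complementarity, this yields a constant $c_0>0$ such that

$$
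D(x)\ge c_0\|F(x)\|,\qquad x\in\bar X. \tag{4.1}
$$

Moreover, $V=\ell-\ell(x^*)+D$ and $\nabla\ell(x^*)=0$. Writing $e=x-x^*$, we obtain

$$
V(x)=\tfrac12e^TQe+D(x)+o(\|e\|^2),\qquad \nabla\ell(x)=Qe+o(\|e\|). \tag{4.2}
$$

**Lemma 4.1.** *Suppose that* (A1)–(A4) *hold. There are $\kappa>0$ and a closed ball $U$ of positive radius about $x^*$ such that $V(x)\ge\kappa\|x-x^*\|^2$ for all $x\in\bar X\cap U$.*

*Proof.* Otherwise there are nonzero vectors $e_j\to0$ with $x^*+e_j\in\bar X$, $e_j/\|e_j\|\to u$ and $\limsup V(x^*+e_j)/\|e_j\|^2\le0$. By (4.1) and (4.2), $u^TQu\le0$ and $F(x^*+e_j)=O(\|e_j\|^2)$. The latter implies $N_*^Tu=0$. Since $\|u\|=1$, this contradicts (A4). □

**Theorem 4.1.** *Suppose that* (A1)–(A4) *hold. Then*

(i) *$x^k\to x^*$, and both $(\bar d^k,\bar\lambda^k,\bar\gamma^k)$ and $(d^k,\lambda^k,\gamma^k)$ tend to $(0,\lambda^*,\gamma^*)$;*

(ii) *$z_i^k\to\min\{\max\{z_{\min},\lambda_i^*\},z_{\max}\}$ for $i\in I$, and $I_k=I(x^*)$ for large $k$;*

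(iii) *$d^k\ne0$ for large $k$, and $|\psi_k|^\nu+\|\mu^k\|=o(\|d^k\|^2)$.*

*Proof.* (i) All accumulation points lie in $\bar X$. By Lemma 3.1(ii), they share the value $V=V(x^*)=0$. By Lemma 4.1, $x^*$ is therefore the only one in $U$. So $x^k\to x^*$ along the infinite set $K=\{k:x^k\in U\}$, and Theorem 3.1 gives

$$
\|x^{k+1}-x^k\|\le2\|d^k\|\to0,\qquad k\in K .
$$

Hence $k+1\in K$ for all large $k\in K$. Thus $K$ contains all large integers, and (i) follows from Theorem 3.1.

(ii) The limit of $z^k$ follows from (2.6). Since $\Phi_k\to0$, eventually $I_k\subseteq I(x^*)$. Conversely, if $i\in I(x^*)$, then eventually $\bar\lambda_i^k>0$, which is possible only for $i\in I_k$.

(iii) For large $k$ we have $\phi^k=0$, since $\bar\lambda_i^k>0$ on $I_k$. Also $f_L(x^k)=O(\|\bar d^k\|)$ by (2.1c). Thus (2.3b) and (2.3d) give $\psi_k=O(\|\bar d^k\|)$ and $\mu^k=O(\|\bar d^k\|^\nu)$. By Lemma 3.1(i), $d^k-\bar d^k=O(\|\bar d^k\|^\nu)$.

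For $k\ge1$ we have $\bar d^k\ne0$, because otherwise (2.1b) would give $\bar\lambda^k=0$ and the algorithm would stop. Hence $\|d^k\|/\|\bar d^k\|\to1$, and (iii) follows from $\nu>2$. □

For the rate we need the last assumption of [9] and the hypothesis of its unit step theorem.

**(A5)** $\|P_k(\nabla^2_{xx}\mathcal L(x^k,\lambda^k,\gamma^k)-H_k)d^k\|=o(\|d^k\|)$, where $P_k$ is the orthogonal projector onto $\{g_i(x^k):i\in I_k\cup L\}^\perp$.

**(Z)** $z_{\min}\le\lambda_i^*\le z_{\max}$ for all $i\in I(x^*)$.

In the rest of this section, $k$ is large and is usually omitted. We write $x=x^k$, $e=x-x^*$ and $s=\|d\|$. By (Z) and Theorem 4.1, $z_i$ and $\lambda_i$ both tend to $\lambda_i^*>0$ for $i\in I(x^*)$. So $\varepsilon\to0$ in (2.5a).

The second SLE gives $f_i(x)+g_i(x)^Td=(1-\lambda_i/z_i)f_i(x)+\mu_i/z_i$ for $i\in I(x^*)$, and $f_i(x)+g_i(x)^Td=0$ for $i\in L$. By Theorem 4.1(iii),

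$$
F(x)+N(x)^Td=O(\varepsilon\|F(x)\|)+o(s^2),\qquad\text{and hence}\qquad F(x)=O(s). \tag{4.3}
$$

**Lemma 4.2.** *Suppose that* (A1)–(A5) *and* (Z) *hold. Then $e+d=o(\|e\|)$ and $s/\|e\|\to1$.*

*Proof.* Since $F(x)=N_*^Te+o(\|e\|)$ and $N(x)\to N_*$, (4.3) gives

$$
N_*^T(e+d)=o(\|e\|+s).
$$

The projector $P_k$ annihilates the columns of $N(x)$, so (2.1a) gives $P_k(\nabla\ell(x)+H_kd)=0$. By (A2)(ii), $P_k$ tends to the orthogonal projector $P_*$ onto $\ker N_*^T$. By (A5) and Theorem 4.1(i), $P_kH_kd=P_kQd+o(s)$. Using (4.2), we get

$$
P_*Q(e+d)=o(\|e\|+s).
$$

The linear map $u\mapsto(N_*^Tu,P_*Qu)$ is injective. Indeed, a vector in its kernel satisfies $u=P_*u$ and $u^TQu=0$, so it vanishes by (A4). Therefore $e+d=o(\|e\|+s)$. Since $|s-\|e\||\le\|e+d\|$, both assertions follow. □

**Theorem 4.2.** *Suppose that* (A1)–(A5) *and* (Z) *hold. Then $t_k=1$ for large $k$, and $\tilde d^k=o(\|d^k\|)$.*

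*Proof.* Only iterations that reach Step 5 need attention. We show that $x^+=x+d+\tilde d$ satisfies (2.4) with $t=1$.

**Step A.** We prove that $f_I(x^+)<0$ and $V(x^+)=o(s^2)$. Put $\xi=\varepsilon s+s^2$. Since $0<\sigma<1$ and $2<\tau<3$, (2.5a) gives

$$
\xi=o(s),\qquad 0<\delta=o(s^2),\qquad s\xi\le(\varepsilon^{1-\sigma}+s^{3-\tau})\delta=o(\delta).
$$

By (4.3) and Taylor's formula, $F(x+d)=O(\xi)$. By Theorem 4.1, $0\le\omega_i=o(s^2)$ for $i\in I(x^*)$. So the right-hand side (2.5b) is $O(\xi)$, and Lemma 3.1(i) gives $(\tilde d,\tilde\lambda)=O(\xi)$. In particular, $\tilde d=o(s)$ and $\tilde d$ is not reset.

For $i\in S$ we have $f_i(x^+)=f_i(x+d)+g_i(x)^T\tilde d+O(s\xi)$. For $i\in I(x^*)$, (4.3) gives $\tilde\lambda_if_i(x)=O(s\xi)$. The rows (2.1b) and (2.1c) of the third SLE therefore read

$$
f_i(x^+)=-\frac{\delta+\omega_i}{z_i}+o(\delta)\quad(i\in I(x^*)),\qquad f_i(x^+)=-s^\tau+o(\delta)\quad(i\in L).
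$$

Hence $F(x^+)=o(s^2)$ and $f_i(x^+)<0$ for $i\in I(x^*)$. The other inequalities are strict by continuity. Finally, $x^+-x^*=o(s)$ by Lemma 4.2, so (4.2) gives $V(x^+)=o(s^2)$.

**Step B.** We prove that $V(x)+\alpha\Gamma$ is at least a positive multiple of $s^2$. Substitute $g_0=\nabla\ell-Ny^*$ in the definition of $\Gamma$. By (4.2), (4.3) and $d=-e+o(s)$,

$$
\Gamma=-e^TQe-D(x)+O(\varepsilon\|F(x)\|)+o(s^2).
$$

Adding twice the expansion of $V(x)$ cancels the quadratic terms. By (4.1) and $\varepsilon\to0$,

$$
2V(x)+\Gamma=D(x)+O(\varepsilon\|F(x)\|)+o(s^2)\ge-o(s^2).
$$

Lemmas 4.1 and 4.2 now give, for large $k$,

$$
V(x)+\alpha\Gamma=(1-2\alpha)V(x)+\alpha\big(2V(x)+\Gamma\big)\ge(1-2\alpha)\kappa s^2-o(s^2)>V(x^+).
$$

This is the merit inequality in (2.4) with $t=1$. □

**Theorem 4.3.** *Suppose that* (A1)–(A5) *and* (Z) *hold. Then*

$$
\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).
$$

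*Proof.* By Theorem 4.2 and Lemma 4.2, $x^{k+1}-x^*=(e+d)+\tilde d=o(\|e\|)$. □

## 5. An example

We show that Theorem 4.3 fails without (Z), for every admissible choice of the parameters. Put $c=z_{\min}/2$ and consider

$$
\min\ cx+\tfrac12x^2\quad\text{s.t.}\quad -x\le0,\qquad x\in R,
$$

with $x^0>0$ and the exact Hessian $H_k=1$.

The only KKT point is $x^*=0$, with $\lambda^*=c$. The iterates are positive, so the algorithm does not stop. They lie in $(0,x^0]$ because the objective decreases, and $W_k\ge1$. Thus (A1)–(A3) hold, and Theorem 3.1 gives $x^k\to0$. Assumptions (A4) and (A5) hold as well, but (Z) does not.

By Theorem 4.1, $I_k=\{1\}$ eventually, $\lambda^k\to c$, $z^k\to2c$ and $\mu^k=o(|d^k|^2)$. The row (2.1b) is $-z^kd^k-\lambda^kx^k=\mu^k$, so

$$
d^k=-\big(\tfrac12+o(1)\big)x^k .
$$

For large $k$ we therefore have $x^k+d^k>0$, and, with $\Gamma_k=(c+x^k)d^k$,

$$
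f_0(x^k+d^k)-f_0(x^k)=\Gamma_k+\tfrac12(d^k)^2\le\alpha\Gamma_k .
$$

Step 4 accepts the step, and $x^{k+1}/x^k\to\frac12$. The convergence is only linear.

## 6. Concluding remarks

We have proved global convergence of the method of Li, Lv and Jian under (A1)–(A2), strong convergence under (A1)–(A4), and superlinear convergence under (A1)–(A5) and (Z). These are the hypotheses on which the analysis in [9] rests, and Section 5 shows that (Z) cannot be omitted.

Two facts account for the brevity of the proof. A persistent omission from the working set already certifies a KKT point. Also, the corrected full step reaches the optimal merit value up to $o(\|x^k-x^*\|^2)$, while the acceptance test leaves a margin of at least a fixed multiple of $\|x^k-x^*\|^2$.
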